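\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\ \rule{2mm}{3mm}\medskip}

\begin{document}

\title{\textbf{A Worst-Case Analysis of URV Updating Without a Spectral Gap}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stewart's algorithm updates a URV decomposition of a matrix with $n$ columns by $O(n)$ plane rotations. Whether the result reveals the rank depends on a condition estimator and on the convergence of a refinement iteration. We give a deterministic algorithm, in exact real arithmetic, whose guarantee needs no gap in the singular values. Under any sequence of row insertions and deletions it keeps the triangular factor split at a fixed tolerance $\tau$. The singular values of the two diagonal blocks lie on the correct sides of $\tau$ up to $\eps\tau$, and the off-diagonal block has norm at most $\eps\tau$. Every update takes $O(n\min\{n,\log^2(1/\eps)\})$ rotations and $O(n^2\log^2(1/\eps))$ operations. For small $\eps$ this number of rotations is optimal among methods that rotate adjacent columns, even if they are randomized and their cost is amortized. When the singular values lie in a prescribed interval $[\sigma,\kappa\sigma]$, the method extends to all singular values and all ranks at once. The extension takes more operations, but its number of rotations is still $n$ times a polynomial in $\log(1/\eps)$ and $\log\log\kappa$.
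\end{abstract}

\noindent\textbf{1. Introduction.}
\medskip

A URV decomposition of a real matrix $A$ with $n$ columns is a factorization
\begin{equation}\label{urv}
A=URV^T,\qquad R=\left[\begin{array}{cc}S&H\\0&E\end{array}\right],\qquad V=[\,V_1\;\;V_2\,],
\end{equation}
where $U$ has orthonormal columns, $V$ is orthogonal, $R$ is upper triangular and $S$ is $k\times k$. (We pad $A$ with zero rows if necessary.) Stewart \cite{Stew} introduced it for subspace tracking, as a substitute for the singular value decomposition (SVD) that is cheap to update. Decompositions of this kind are still used for that purpose \cite{DjDr}. Only $R$ and $V$ are stored.

Given a tolerance $\tau>0$, we say that (\ref{urv}) is \emph{$\eps$-revealing at $\tau$} if
\begin{equation}\label{rev}
\sigma_{min}(S)\ge(1-\eps)\tau,\qquad \|E\|\le(1+\eps)\tau,\qquad \|H\|\le\eps\tau .
\end{equation}
Here $\|\cdot\|$ is the 2-norm, and conditions on empty blocks are void. When (\ref{rev}) holds, $V_1$ and $V_2$ span exact singular subspaces of a matrix within $\eps\tau$ of $A$, however large $\|A\|$ is.

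An \emph{update} inserts a row into $A$ or deletes a given row. The basic step of Stewart's method is an \emph{adjacent rotation}, which multiplies $V$ and $R$ on the right by a rotation in a plane $(i,i+1)$. One left rotation then makes $R$ triangular again, so the step costs $O(n)$ operations. Stewart chooses these rotations with a condition estimator, and reduces $H$ by URV refinement. A step of refinement annihilates $H$ from the right and then restores the triangular form from the left. Its effect is to replace the range $\ran V_1$ by $A^TA\,\ran V_1$.

Mathias and Stewart \cite{MaSt} proved that the refinement converges when $\|E\|<\sigma_{min}(S)$. For $k=n-1$, Wu \cite{Wu} weakened this hypothesis as follows.

\begin{theorem}[Wu]
Let $R$ be nonsingular, let $k=n-1$, and let $v_{nn}$ be the last component of a right singular vector of $R$ for its smallest singular value. If $v_{nn}\ne0$, then $|E|$ decreases to $\sigma_{min}(R)$ under the refinement.
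\end{theorem}

These results do not bound the work per update. The number of refinement steps is large if the gap at $\tau$ is small, and also if the starting subspace is nearly deficient, that is, if $v_{nn}$ is small. The data can bring about either situation.

Two other approaches are close to ours. Gu and Eisenstat \cite{GuEi} update the SVD in $O(n^2\log^2(1/\eps))$ operations by the fast multipole method. Their error bound for one update is proportional to $\eps\|A\|$, and these bounds add up. To guarantee (\ref{rev}) in this way, one must let the precision depend on $\|A\|/\tau$ and on the number of updates between restarts. Van der Veen \cite{Veen} and Zhou and van der Veen \cite{ZhVe} update a signed factorization of $A^TA-\tau^2I$ in $O(n^2)$ operations. No error accumulates, and they obtain the number of singular values above $\tau$ together with an approximation of that rank. A bound on one side of the partition does not imply (\ref{rev}), however, even if $k$ is correct. Take $\tau=1$, $a\ge2$ and
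\[
A=\left[\begin{array}{cc}a&0\\0&1-\eta\end{array}\right],\qquad
V_1=\left[\begin{array}{c}\sqrt\eta\\ \sqrt{1-\eta}\end{array}\right].
\]
Then $|S|>1$ for $0<\eta<1$, but $|E|\to a$ as $\eta\to0$. In this example $|v_{22}|=\sqrt\eta$, so no fixed number of refinement steps repairs the decomposition.

We show that (\ref{rev}) can be maintained deterministically and indefinitely, at a worst-case cost per update that depends only on $n$ and $\eps$ (Theorem~\ref{upper}). For fixed $\eps$ the cost is $O(n)$ rotations and $O(n^2)$ operations, as in Stewart's method. For small $\eps$ we prove a matching lower bound on the number of adjacent rotations (Theorem~\ref{lower}). We then treat all ranks simultaneously, for singular values in a prescribed range (Theorem~\ref{all}).

The main new step is Lemma~\ref{gap}. It holds a gap open in the spectrum of a changing symmetric matrix, using a small perturbation that itself changes by low rank. One could push each eigenvalue out of the gap as it enters, but such corrections accumulate. We avoid this by a dimension count.

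\bigskip
\noindent\textbf{2. Complexity Analysis.}
\medskip

We count operations on real numbers, including square roots and exact comparisons. The matrix $A$ starts with no rows. All implied constants are absolute, and $\log$ is to base 2.

\begin{theorem}\label{upper}
Let $\tau>0$ and $0<\eps\le1/2$. There is a deterministic algorithm that keeps a URV decomposition $\eps$-revealing at $\tau$ under every sequence of updates. Each update takes
\begin{enumerate}
\item $O(n\min\{n,\log^2(1/\eps)\})$ adjacent rotations, which are the only changes made to $V$;
\item $O(n^2\log^2(1/\eps))$ operations in all.
\end{enumerate}
\end{theorem}

The proof takes seven lemmas. Fix a parameter $q\ge1$. An $n\times n$ matrix that depends on the updates seen so far is \emph{tracked} if the algorithm stores it and, at each update, obtains its change as a sum of $O(q)$ rank one terms in $O(qn^2)$ operations. A subspace $\cX$ is tracked if its orthogonal projector $P_\cX$ is. When $A$ has no rows, all the tracked matrices in our algorithms are multiples of $I$, so they are easy to initialize.

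\begin{lemma}\label{calc}
Sums, products, transposes and pseudoinverses of tracked matrices are tracked. So are the sum and the intersection of two tracked subspaces, the orthogonal complement of a tracked subspace, and its image under a tracked matrix.
\end{lemma}
\pf For products use $B'C'-BC=(B'-B)C'+B(C'-C)$. Meyer \cite{Meyer} shows that, for arbitrary $B,u,v$, the difference $(B+uv^T)^+-B^+$ is a sum of a bounded number of rank one terms, obtained from $B,B^+,u,v$ by a bounded number of matrix-vector products. We apply this to one term of the change at a time. Finally, the projector onto $\ran B$ is $BB^+$, and
\[
B\cX=\ran(BP_\cX),\quad \cX+\cY=\ran(P_\cX+P_\cY),\quad \cX\cap\cY=(\cX^\perp+\cY^\perp)^\perp .
\]
This covers all the cases.\done

Let $B$ be symmetric. A subspace is \emph{$B$-positive} if $x^TBx>0$ for all its nonzero vectors. It is \emph{maximal in $\cZ$} if it lies in $\cZ$ and its dimension is the number of positive eigenvalues of $P_\cZ BP_\cZ$. The next lemma is a form of the signed factorization update of \cite{Veen,ZhVe}.

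\begin{lemma}\label{pos}
If a symmetric matrix $B$ and a subspace $\cZ$ are tracked, then some $B$-positive subspace that is maximal in $\cZ$ is tracked.
\end{lemma}
\pf First let $\cZ=\mathbb R^n$. We keep a nonsingular $X$ for which $X^TBX$ is diagonal with entries $1$, $-1$ and $0$. This divides the columns of $X$ into three groups. Let $\cY$ be the span of the first group.

The change in $B$ can be written as a sum of $O(q)$ terms $\pm zz^T$, which we take one at a time. In each group that is not orthogonal to $z$, a Householder transformation of the columns makes all of them but one orthogonal to $z$. This preserves $X^TBX$ and $\cY$. Adding $\pm zz^T$ to $B$ now changes only a principal submatrix of $X^TBX$ of order at most three, and a congruence on those columns restores the diagonal form. The new $\cY$ is spanned by $\cY\cap z^\perp$ and at most three known vectors. Thus $X$ and $P_\cY$ are updated in $O(n^2)$ operations, and $P_\cY$ changes by at most four rank one terms.

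For general $\cZ$, apply this to $P_\cZ BP_\cZ$ and take $P_\cZ\cY$.\done

\begin{lemma}\label{iso}
Let $\cZ$ and $\cW$ be tracked, with $\dim\cZ\le\dim\cW$ at all times. Then there is a tracked matrix $J$ with $J^TJ=P_\cZ$ and $\ran J\subset\cW$.
\end{lemma}
\pf Let the new subspaces satisfy $P_{\cZ'}-P_\cZ=\sum u_iv_i^T$ and $P_{\cW'}-P_\cW=\sum f_ig_i^T$. Put
\[
\cZ_0=\{x\in\cZ:\ v_i^Tx=0\text{ and }g_i^TJx=0\text{ for all }i\}.
\]
Then $\cZ_0\subset\cZ'$ and $J\cZ_0\subset\cW'$, and $\cZ_0$ has codimension $O(q)$ in both $\cZ$ and $\cZ'$. Replace $J$ by $JP_{\cZ_0}$, imposing one constraint at a time. Then, as long as $J^TJ\ne P_{\cZ'}$, add $wz^T$ to $J$, where $z$ and $w$ are normalized nonzero columns of the projectors $P_{\cZ'}-J^TJ$ and $P_{\cW'}-JJ^T$. The second projector is nonzero because $\dim\cZ'\le\dim\cW'$. There are $O(q)$ steps, each of cost $O(n^2)$.\done

\begin{lemma}\label{gap}
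Let $M$ be tracked and symmetric with $\|M\|\le1$, and let $0<b\le1$. There is a tracked symmetric matrix $\widehat M$ such that, at all times,
\[
\|\widehat M-M\|\le7b,\qquad \|\widehat M^{-1}\|\le12b^{-3}.
\]
The constants implied by the word ``tracked'' do not depend on $b$.
\end{lemma}
\pf We split off a subspace $\cW$ on which $M$ is small, and show that $\cW$ is large enough to supply a partner for every remaining nearly singular direction. Eigenvalues of a compression are always counted on the subspace to which it is compressed. We use the following fact.
\begin{quote}
$(*)$ If a symmetric matrix has exactly $m$ eigenvalues in $(-a,a)$, then its compression to a subspace of codimension $m$ has at most $2m$ eigenvalues there.
\end{quote}
Indeed, by interlacing, the numbers of eigenvalues in $[a,\infty)$ and in $(-\infty,-a]$ each fall by at most $m$, while the total falls by $m$.

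Let $\cW_1$ be a maximal $(4b^2I-M^2)$-positive subspace. Its dimension $m_1$ is the number of eigenvalues of $M$ in $(-2b,2b)$, and $\|MP_{\cW_1}\|\le2b$. Let $M_1=P_{\cW_1^\perp}MP_{\cW_1^\perp}$. Next let $\cW_2$ be $(b^2I-M_1^2)$-positive and maximal in $\cW_1^\perp$. Its dimension $m_2$ is the number of eigenvalues of $M_1$ in $(-b,b)$, and $\|M_1P_{\cW_2}\|\le b$. Put $\cW=\cW_1\oplus\cW_2$ and $M_2=P_{\cW^\perp}MP_{\cW^\perp}$. Then
\begin{equation}\label{defl}
\|M-M_2\|\le2\|MP_{\cW_1}\|+2\|M_1P_{\cW_2}\|\le6b .
\end{equation}

Let $d$ be the number of eigenvalues of $M_2$ in $(-b,b)$. Applying $(*)$ to $M_1$ gives $d\le2m_2$. A nonzero $x$ in the span of the corresponding eigenvectors satisfies
\[
\|M_1x\|\le\|M_2x\|+\|P_{\cW_2}M_1x\|<2b\|x\| .
\]
Hence $M_1$ has at least $d$ eigenvalues in $(-2b,2b)$, and applying $(*)$ to $M$ gives $d\le2m_1$. The average of the two bounds is
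\begin{equation}\label{count}
d\le m_1+m_2=\dim\cW .
\end{equation}

Let $\cY_\pm$ be $(\pm M_2-\frac b2I)$-positive and maximal in $\cW^\perp$. These two subspaces intersect trivially. Put $\cL=\cY_++\cY_-$ and $\cZ=\cW^\perp\cap\cL^\perp$. Then $\dim\cZ\le d$. By (\ref{count}) and Lemma~\ref{iso} there is a tracked isometry $J$ from $\cZ$ into $\cW$. Define
\[
\widehat M=M_2+b\,(J+J^T+P_\cW-JJ^T).
\]
The construction uses Lemmas~\ref{calc}--\ref{iso} a fixed number of times, so $\widehat M$ is tracked. The matrix in parentheses has norm at most one, and (\ref{defl}) gives the first bound.

For $x=y_++y_-$ with $y_\pm\in\cY_\pm$, set $x'=y_+-y_-\in\cL$. Then
\[
x'^TM_2x=y_+^TM_2y_+-y_-^TM_2y_-\ge\tfrac b2(\|y_+\|^2+\|y_-\|^2)\ge\tfrac b2\|x'\|\,\|x\| .
\]
So the compression $M_{11}$ of $M_2$ to $\cL$ has $\|M_{11}^{-1}\|\le2/b$. In orthonormal bases of $\cL$, $\cZ$, $J\cZ$ and the rest of $\cW$,
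\[
\widehat M=\left[\begin{array}{cccc}M_{11}&M_{12}&0&0\\M_{12}^T&M_{22}&bI&0\\0&bI&0&0\\0&0&0&bI\end{array}\right],\qquad\|M_{ij}\|\le1 .
\]
Solve $\widehat Mx=y$ with $\|y\|=1$, using the block rows in the order $3,1,2,4$. This gives $\|x_2\|\le1/b$, $\|x_1\|\le4/b^2$, $\|x_3\|\le6/b^3$ and $\|x_4\|\le1/b$. The second bound follows.\done

From now on $G=A^TA+\mu I$, where $\mu>0$ is fixed. An update changes $G$ by rank one. For $t>0$ and $0<\delta\le1/8$, let $\Pi^-$ and $\Pi^+$ be the spectral projectors of $G$ for the eigenvalues at most $(1-\delta)t$ and at least $(1+\delta)t$. We say that an orthogonal projector $P$ \emph{separates at $t$ with error $\xi$} if
\[
\|P\Pi^-\|\le\xi,\qquad\|(I-P)\Pi^+\|\le\xi .
\]
The rational function in the next proof is of Newman's type \cite{New}. That a rational function of low degree turns a rank one change into a change of low rank is known from \cite{BeVL}.

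\begin{lemma}\label{sep}
Let $0<\xi\le1/8$ and $q=\log(1/\delta)\log(1/\xi)$. There is a tracked projector that separates at $t$ with error $\xi$.
\end{lemma}
\pf Put $b=(\xi/88)^2$ and $X=I-2t(G+tI)^{-1}$. An update changes $X$ by a rank one term, found in $O(n^2)$ operations. We have $\|X\|\le1$, and the eigenvalues $x$ of $X$ on $\ran\Pi^\pm$ satisfy $\pm x\ge\delta/3$. Take the least integers $L,s$ with $2^{-L}\le\delta/3$ and $2\cdot9^{-s}\le b$, and set
\[
p(x)=\prod_{i=0}^L(x+2^{-i})^{2s},\qquad M=\bigl(p(X)-p(-X)\bigr)\bigl(p(X)+p(-X)\bigr)^{-1}.
\]
Since $p\ge0$ and $p(x)+p(-x)>0$, we have $\|M\|\le1$. For $2^{-L}\le x\le1$ all the ratios $|x-2^{-i}|/(x+2^{-i})$ are at most $1$, and one is at most $1/3$. Thus $p(-x)/p(x)\le9^{-s}$, and
\begin{equation}\label{flat}
\|(M-I)\Pi^+\|\le b,\qquad\|(M+I)\Pi^-\|\le b .
\end{equation}
Write $p(x)=\prod_l(x+a_l)$, with $O(q)$ factors. If $X'-X=uv^T$, then
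\[
p(X')-p(X)=\sum_i\Bigl[\prod_{l<i}(X'+a_lI)u\Bigr]\Bigl[\prod_{l>i}(X+a_lI)v\Bigr]^T .
\]
All the vectors here are found by $O(q)$ matrix-vector products. So $p(X)$, and likewise $p(-X)$, is tracked. By Lemma~\ref{calc}, $M$ is tracked.

Let $\widehat M$ be given by Lemma~\ref{gap}, and let $\cY$ be a tracked maximal $\widehat M$-positive subspace. Write $y=y_++y_-$ for the components of a vector in the positive and negative eigenspaces of $\widehat M$. For $y\in\cY$ we have $2\|y_+\|^2\ge(b^3/12)\|y_-\|^2$. By maximality, $\cY$ is the graph of a map $T$ from the positive eigenspace to the negative one, with $\|T\|\le5b^{-3/2}$. Its orthogonal complement is the graph of $-T^T$. Let $P$ be the projector onto $\psi(\widehat M)\cY$, where
\[
\psi(x)=\left(\frac{1+8b+x}{1+8b-x}\right)^4 .
\]
This projector is tracked, because $\psi$ has fixed degree.

Let $\widehat\Pi$ be the spectral projector of $\widehat M$ for the eigenvalues at most $-1+\sqrt b$. At these eigenvalues $\psi\le16b^2$, and at the positive eigenvalues $\psi\ge1$. So for $y\in\cY$,
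\[
\|\widehat\Pi\psi(\widehat M)y\|\le16b^2\|y_-\|\le80\sqrt b\,\|y_+\|\le80\sqrt b\,\|\psi(\widehat M)y\| .
\]
That is, $\|P\widehat\Pi\|\le80\sqrt b$. By (\ref{flat}), $\|(\widehat M+I)\Pi^-\|\le8b$, which gives $\|(I-\widehat\Pi)\Pi^-\|\le8\sqrt b$. Therefore $\|P\Pi^-\|\le88\sqrt b=\xi$.

Since $\psi(-x)=1/\psi(x)$, the range of $I-P$ is $\psi(-\widehat M)\cY^\perp$. The same argument, applied to $-\widehat M$ and the graph $\cY^\perp$, gives $\|(I-P)\Pi^+\|\le\xi$.\done

One refinement step from such a subspace, taken with $G$ in place of $A^TA$, is enough.

\begin{lemma}\label{refine}
Let $P$ separate at $t$ with error $\xi\le\delta$, let $\mu\le\delta t$, and suppose that $\ran V_1=G\ran P$ in (\ref{urv}). Then
\begin{equation}\label{decay}
\|G^{-1}\Pi^-V_1\|\le2\xi/t,\qquad\|G\Pi^+V_2\|\le2\xi t,
\end{equation}
and the decomposition is $7\delta$-revealing at $\sqrt t$.
\end{lemma}
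\pf Scale so that $t=1$. For a unit vector $y\in\ran P$ we have $\|Gy\|\ge(1-\delta)\sqrt{1-\xi^2}\ge1/2$ and $\|G^{-1}\Pi^-Gy\|\le\xi$. This proves the first bound in (\ref{decay}). The second follows in the same way from $\ran V_2=G^{-1}\ran(I-P)$.

In particular $\|\Pi^-V_1\|\le2\xi$ and $\|G^{1/2}\Pi^+V_2\|\le2\xi$. Since $R^TR=V^TGV-\mu I$,
\[
\sigma_{min}(S)^2\ge(1-\delta)(1-4\xi^2)-\delta\ge1-3\delta,\qquad
\|E\|^2\le1+\delta+4\xi^2\le1+2\delta .
\]
Also $S^TH=V_1^T(G-I)V_2$. Splitting $G-I$ into its parts on $\Pi^-$, on $\Pi^+$ and on the remaining eigenspace gives $\|S^TH\|\le2\xi+2\xi+\delta\le5\delta$. Hence $\|H\|\le5\delta/\sqrt{1-3\delta}\le7\delta$.\done

It remains to turn changes of subspaces into rotations. Define
\[
d(\cX,\cY)=\max\{\dim\cX,\dim\cY\}-\dim(\cX\cap\cY).
\]
Then $d(\cX,\cY)\le\rank(P_\cX-P_\cY)\le2d(\cX,\cY)$. We state the next lemma for a chain of subspaces, as this is needed later.

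\begin{lemma}\label{rot}
Let each of $\cX_1\subset\cdots\subset\cX_N$ be spanned by leading columns of $V$. Let $\cX_1'\subset\cdots\subset\cX_N'$ satisfy $d(\cX_j,\cX_j')\le\rho$, where $1\le\rho\le n$. Then at most $2\rho n$ adjacent rotations make each $\cX_j'$ a span of leading columns. Given the projectors, the rotations are found and applied in $O(N\rho n^2)$ operations.
\end{lemma}
\pf The subspaces $\cN_j=\cX_j\cap\cX_j'$ are nested. Put $\cN_0=\{0\}$. The orthogonal complement $\cX_j\ominus\cN_j$ equals $P_{\cX_j}\ran(P_{\cX_j}-P_{\cX_j'})$, so Gram--Schmidt finds a basis of it in $O(\rho n^2)$ operations. The same holds for $\cX_j'\ominus\cN_j$.

Suppose that $\cN_1,\ldots,\cN_{j-1},\cX_j,\ldots,\cX_N$ are spans of leading columns. Let $c=\dim\cX_j-\dim\cN_j\le\rho$ and $g=\dim\cN_j-\dim\cN_{j-1}$. Use as coordinates the $c+g$ consecutive columns that span $\cX_j\ominus\cN_{j-1}$. An orthogonal triangularization gives an orthonormal basis $u_1,\ldots,u_c$ of $\cX_j\ominus\cN_j$ in which the first $c-i$ coordinates of $u_i$ vanish. Now $g$ adjacent rotations carry $u_1$ to the last coordinate vector, up to sign. After that, $g$ more carry $u_2$ to the one before it, and so on. These $cg$ rotations make $\cN_j$ a span of leading columns and do not disturb the other subspaces listed. Summing over $j$ gives at most $\rho n$ rotations.

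Finally, apply the same procedure to the inclusions $(\cX_j')^\perp\subset\cN_j^\perp$, with the order of the columns reversed.\done

\noindent\textbf{Proof of Theorem \ref{upper}.}
Take $t=\tau^2$, $\delta=\xi=\eps/8$ and $\mu=\delta t$, so that $q=O(\log^2(1/\eps))$. Track $P$ by Lemma~\ref{sep} and $\cX=G\ran P$ by Lemma~\ref{calc}. We keep $\ran V_1=\cX$, which gives (\ref{rev}) by Lemma~\ref{refine}.

When a row $z^T$ is inserted or deleted, first update $R$ with $V$ held fixed. The standard procedures \cite{LINPACK} do this by $n$ left rotations. For a deletion they need a vector $a$ with $R^Ta=V^Tz$ and $\|a\|\le1$. Even if $R$ is singular we may take $a=RV^T(A^TA)^+z$, where $A$ is the matrix before the deletion and $(A^TA)^+$ is tracked.

The old and new values of $\cX$ satisfy $d(\cX,\cX')=O(\min\{n,q\})$. Apply Lemma~\ref{rot} with $N=1$, and follow each adjacent rotation by the left rotation that restores the triangular form. Both counts follow.\done

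\noindent\textbf{Note} The algorithm uses only $A^TA$. For a unit vector $u$ and $z=A^Tu$, the change from $A$ to $A+uv^T$ adds $(z+v)(z+v)^T-zz^T$ to $A^TA$. Given $z$, a general rank one change therefore counts as two updates.
\medskip

We next show that the number of rotations cannot be reduced, even if all other computation is free.

\begin{theorem}\label{lower}
There are constants $c,\eps_0>0$ with the following property. Let $n\ge2$, $0<\eps\le\eps_0$ and $\tau=1$. There are a matrix $A$ and a random row such that, starting from any $\eps$-revealing decomposition of $A$ chosen independently of the row, the expected number of adjacent rotations needed to reach an $\eps$-revealing decomposition after the insertion is at least
\[
c\,n\min\{n,\log^2(1/\eps)\}.
\]
All singular values before and after the insertion lie in $[1/2,2]$.
\end{theorem}

We may delete the row and repeat with an independent one. The bound therefore also holds for the expected amortized cost of a randomized algorithm. The source of the factor $\log^2(1/\eps)$ is the numerical rank of a Cauchy matrix; see \cite{BeTo} for upper bounds on such ranks.
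\medskip

\pf We use the $\sin\theta$ theorem \cite{DaKa} in the following form. Let $B$ and $F$ be symmetric, let $Y$ have orthonormal columns, and let $\Pi$ be a spectral projector of $B$. If the eigenvalues of $F$ and those of $B$ on $\ran\Pi$ lie on opposite sides of an interval of length $g$, then $\|\Pi Y\|\le\|BY-YF\|/g$. All estimates below hold once $\eps_0$ is small enough.

Put $L=\ln(1/\eps)$, $\gamma=\eps^{1/10}$, $h=200/L$ and
\[
r=\min\{\lfloor n/2\rfloor,\lfloor L^2/4000\rfloor\},\qquad m=\lfloor n/(2r)\rfloor,\qquad k=mr\ge n/4 .
\]
Let $x_i=e^{-ih}/2$ for $1\le i\le r$, so that $\gamma\le x_i\le1/2$. Let $X=\diag(x_i)$, and let $C$ be the positive definite Cauchy matrix with entries $1/(x_i+x_j)$. By Cauchy's determinant formula,
\[
(C^{-1})_{ii}=2x_i\prod_{j\ne i}\coth^2\frac{|i-j|h}2
\le\exp\Bigl(\frac4h\int_0^\infty\ln\coth\frac u2\,du\Bigr)=e^{\pi^2/h}\le\eps^{-1/20}.
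\]
Thus $\|C^{-1}\|\le r\eps^{-1/20}\le1/\gamma$.

Choose $A$ so that $B=A^TA$ is the direct sum of $m$ copies of $B_0=\diag(I+X,I-X)$, padded to order $n$ with $\frac12I$. Choose $l$ uniformly from $\{1,\ldots,m\}$. The new row has the entry $\gamma^2$ in the $2r$ positions of block $l$, and zeros elsewhere. The new Gram matrix $B'$ satisfies $\|B'-B\|=2r\gamma^4\le\gamma/2$. So both matrices have their spectra in $[1/2,2]$, have $k$ eigenvalues above $1$, and have none closer to $1$ than $\gamma/2$. Let $P$ and $P'$ be their spectral projectors for the eigenvalues above $1$. The $\sin\theta$ theorem gives $\|P'-P\|\le2r\gamma^3$.

Let $T$ be the lower left $r\times r$ part of block $l$ of $P'$, and let $z$ be the vector of $2r$ ones. In block $l$ we have $B_0P'-P'B_0=\gamma^4(P'zz^T-zz^TP')$. Replacing $P'$ by $P$ on the right and taking lower left parts gives
\[
\|XT+TX-\gamma^4(XC+CX)\|\le8r^2\gamma^7 ,
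\]
since all entries of $XC+CX$ equal one. The map $Y\mapsto XY+YX$ has inverse $Y\mapsto\int_0^\infty e^{-uX}Ye^{-uX}du$, of norm at most $1/(2\gamma)$. Hence $\|T-\gamma^4C\|\le4r^2\gamma^6$ and $\sigma_{min}(T)\ge\gamma^5/2$. Let $P_l$ be the projector onto the first $r$ coordinates of block $l$, so that $\sum_lP_l=P$. Then
\begin{equation}\label{move}
\|(I-P')x\|\ge\tfrac12\gamma^5\|P_lx\|\qquad(x\in\ran P).
\end{equation}

An $\eps$-revealing decomposition of $A$ has $\|S^TH\|\le2\eps$, $\sigma_{min}(S^TS)\ge1-2\eps$ and $\|H^TH+E^TE\|\le1+3\eps$. The $\sin\theta$ theorem gives
\begin{equation}\label{near}
\|(I-P)V_1\|\le5\gamma^9,\qquad\|PV_2\|\le5\gamma^9 .
\end{equation}
In particular $V_1$ has $k$ columns. The same holds after the insertion, with $P'$ in place of $P$.

For $i\le k$, let $\cV_i$ and $\cV_i'$ be the spans of the first $i$ columns of $V$ before and after the update. Let $N_i$ be the number of rotations made in the plane $(i,i+1)$. Only these rotations alter that span, and each retains a subspace of codimension at most one. So $\dim(\cV_i\cap\cV_i')\ge i-N_i$. For a unit vector $x$ in this intersection, (\ref{near}) gives $\|(I-P')Px\|\le10\gamma^9$, and then (\ref{move}) gives $\|P_lx\|\le20\gamma^4$. As $P_l$ has rank $r$,
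\[
\tr(P_lP_{\cV_i})\le N_i+400r\gamma^8 .
\]
The subspace $\cV_i$ does not depend on $l$. By (\ref{near}), the mean of the left side over $l$ is $\tr(PP_{\cV_i})/m\ge i/(2m)$. Summing over $i\le k$ shows that the expected number of rotations is at least $kr/4-400kr\gamma^8\ge nr/32$.\done

So far the tolerance has been fixed. We now ask for a decomposition that approximates the whole SVD to a given relative accuracy.

\begin{theorem}\label{all}
Let $0<\eps\le1/2$, $\sigma>0$ and $\kappa\ge1$ be given, and put $K=\eps^{-1}\log(2\kappa)$ and $\ell=\log K$. There is a deterministic algorithm that maintains a URV decomposition and a diagonal matrix $D$ with the following properties.
\begin{enumerate}
\item Whenever all $n$ singular values of $A$ lie in $[\sigma,\kappa\sigma]$, the diagonal of $D$ is positive and nonincreasing, and
\begin{equation}\label{loew}
(1-\eps)\|Dx\|\le\|Rx\|\le(1+\eps)\|Dx\|\quad\text{for all }x .
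\end{equation}
\item Each update takes $O(n\ell\log(1/\eps)\log(\ell/\eps))$ adjacent rotations and $O(n^2K\ell^4)$ operations.
\end{enumerate}
\end{theorem}

We will use Lemma~\ref{sep} at many thresholds. The resulting subspaces are only approximately nested, and one more lemma is needed to make them exactly nested.

\begin{lemma}\label{nest}
Let $N=2^h$ with $h\ge1$. Let $P_0=0,P_1,\ldots,P_{N-1},P_N=I$ be tracked orthogonal projectors with $\|(I-P_b)P_a\|\le2\xi$ for $a<b$, where $h\xi$ is below a small absolute constant. Then one can maintain subspaces $\cY_0\subset\cdots\subset\cY_N$ with $\|P_{\cY_j}-P_j\|=O(h\xi)$. Each update takes $O(Nh^2qn^2)$ operations, and the new subspaces satisfy $d(\cY_j,\cY_j')=O(hq)$.
\end{lemma}
\pf We use two elementary facts, valid for $e<1$. If $Q$ is an orthogonal projector and $\|(I-Q)P_\cX\|\le e$, then $\|P_{Q\cX}-P_\cX\|\le e$. Consequently, if $\|P_\cX P_\cY\|\le e$, then $\|P_{\cX+\cY}-P_\cX-P_\cY\|\le e$.

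For $a<b$, let $\cW_{ab}=\ran P_b\cap\ker P_a$, with projector $Q_{ab}$. This subspace is tracked. It is the orthogonal complement of $P_b\ran P_a$ in $\ran P_b$, so $\|Q_{ab}-(P_b-P_a)\|\le2\xi$. Since $P_iP_j=P_{\min\{i,j\}}+O(\xi)$, for $a<c<b$ we obtain
\begin{equation}\label{band}
\|Q_{ac}Q_{cb}\|+\|(I-Q_{ab})Q_{ac}\|+\|(I-Q_{ab})Q_{cb}\|=O(\xi).
\end{equation}

Bisect $[0,N]$ repeatedly. For each resulting interval $[a,b]$ we define nested subspaces $\cY_j^{ab}\subset\cW_{ab}$, $a\le j\le b$. If $b=a+1$, they are $\{0\}$ and $\cW_{ab}$. Otherwise let $c$ be the midpoint, and put
\[
\cY_j^{ab}=Q_{ab}\,\cY_j^{ac}\quad(j\le c),\qquad
\cY_j^{ab}=Q_{ab}\,(\cW_{ac}+\cY_j^{cb})\quad(j>c).
\]
Nestedness is preserved because $\cY_j^{ac}\subset\cW_{ac}$. By (\ref{band}), $I-Q_{ab}$ has norm $O(\xi)$ on all of $\cW_{ac}+\cW_{cb}$. The two facts above now show that the maximum of $\|P_{\cY_j^{ab}}-(P_j-P_a)\|$ increases by $O(\xi)$ from one level to the next. So $\cY_j=\cY_j^{0N}$ has the stated accuracy.

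For arbitrary subspaces and matrices,
\begin{align*}
d(\cX+\cZ,\cX'+\cZ')&\le d(\cX,\cX')+d(\cZ,\cZ'),\\
d(B\cX,B'\cX')&\le d(\cX,\cX')+\rank(B-B').
\end{align*}
To see this, consider the common subspaces $(\cX\cap\cX')+(\cZ\cap\cZ')$ and $B(\cX\cap\cX'\cap\ker(B-B'))$. Thus each level adds $O(q)$ to the distance moved in an update, and all these distances are $O(hq)$.

We update the $O(Nh)$ subspaces $\cY_j^{ab}$ from the bottom level upward, using Lemma~\ref{calc} with $hq$ in place of $q$. After each one, Gaussian elimination rewrites the change in its projector with the least possible number of rank one terms. This keeps the implied constants from growing with the level, and each subspace costs $O(hqn^2)$ operations.\done

\noindent\textbf{Proof of Theorem \ref{all}.}
Let $\delta=c\eps$, where $c$ is a small absolute constant. Put $\theta=1-4\delta$ and $t_j=2\kappa^2\sigma^2\theta^j$. Let $N=2^h$ be the least power of two with $t_N<\sigma^2$, so that $N=O(K)$ and $h=O(\ell)$. Take $\mu=\delta t_N$ and $\xi=c\delta^2/h$. Then $q=O(\log(1/\eps)\log(\ell/\eps))$.

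For $0<j<N$, let $P_j$ be the projector of Lemma~\ref{sep} at $t_j$, and let $\Pi_j^\pm$ be the corresponding spectral projectors. For $0<a<b<N$ we have $(1+\delta)t_b\le(1-\delta)t_a$, whence
\[
\|(I-P_b)P_a\|\le\|(I-P_b)\Pi_b^+\|+\|\Pi_a^-P_a\|\le2\xi .
\]
Lemma~\ref{nest} gives nested subspaces $\cY_j$, with $\cY_0=\{0\}$ and $\cY_N=\mathbb R^n$. For $0<j<N$ the projector onto $\cY_j$ separates at $t_j$ with error $\delta^2$. We keep each $\cX_j=G\cY_j$ spanned by leading columns of $V$, proceeding as in the proof of Theorem~\ref{upper}. Lemmas~\ref{rot} and \ref{nest} then give part 2.

For part 1, let $V^{(j)}$ consist of the columns that span $\cX_j\ominus\cX_{j-1}$, and give $D$ the entry $\sqrt{t_j}$ in those positions. Under the hypothesis, the spectrum of $G$ lies in $(t_N,t_0]$. Let $Q^{(i)}$ consist of orthonormal eigenvectors for the eigenvalues in $(t_i,t_{i-1}]$. Let $\Lambda_i$ be the diagonal matrix of these eigenvalues, and put $W_{ij}=(Q^{(i)})^TV^{(j)}$. Apply (\ref{decay}) at $t_j$ if $i\ge j+2$, and at $t_{j-1}$ if $i\le j-2$. This gives
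\[
\|W_{ij}\|\le2\delta^2\theta^{|i-j|-1}\qquad(|i-j|\ge2).
\]
In the eigenvector basis, block $(i,j)$ of $G^{1/2}VD^{-1}-V$ is $(t_j^{-1/2}\Lambda_i^{1/2}-I)W_{ij}$. The factor in parentheses has norm at most $\theta^{-(|i-j|+1)/2}-1$. Adding the norms of the block diagonals, we find
\[
\|G^{1/2}VD^{-1}-V\|\le3(\theta^{-1}-1)+4\delta^2\sum_{s\ge2}\theta^{(s-3)/2}=O(\delta).
\]
Also $\|Rx\|\le\|G^{1/2}Vx\|\le(1+\delta)\|Rx\|$, because $\mu\le\delta\sigma^2$. This proves (\ref{loew}) for small enough $c$.\done

\begin{corollary}
Suppose that the hypothesis of part 1 of Theorem~\ref{all} holds, and write $D=\diag(d_i)$. Then $|r_{ii}|$ and the $i$th largest singular value of $A$ both lie in $[(1-\eps)d_i,(1+\eps)d_i]$. Moreover, for every $k$ with $1\le k<n$, the partition (\ref{urv}) satisfies
\[
\sigma_{min}(S)\ge(1-\eps)d_k,\qquad\|E\|\le(1+\eps)d_{k+1},\qquad\|H\|\le5\eps d_{k+1}.
\]
\end{corollary}
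\pf The claim about singular values follows from (\ref{loew}) by the minimax principle. The triangular matrix $T=RD^{-1}$ has its singular values in $[1-\eps,1+\eps]$, and hence so do its diagonal blocks and its diagonal entries. Finally, $\|T_{11}^TT_{12}\|\le\|T^TT-I\|\le5\eps/2$, so $\|T_{12}\|\le5\eps$.\done

\bigskip
\noindent\textbf{3. Conclusions}
\medskip

For a fixed tolerance and a fixed accuracy, a rank revealing URV decomposition can be maintained at the order of cost that Stewart aimed for, deterministically and on every sequence of row insertions and deletions. For small $\eps$, the number of adjacent rotations needed per update is $\Theta(n\min\{n,\log^2(1/\eps)\})$. Wu's theorem assumes that the start of the refinement is not deficient. Here the algorithm enforces a quantitative form of that condition, with constants independent of $n$ and of the number of updates.

The results have three limitations. They assume exact arithmetic, and we have neither optimized the constants nor given a numerically stable implementation. Theorem~\ref{upper} covers growing and sliding windows, but not a forgetting factor, which changes $A^TA$ by full rank. Finally, we do not know whether the number of rotations in Theorem~\ref{all} can be lowered to that of Theorem~\ref{lower}, or whether the factor $K$ can be removed from its operation count.

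\end{document}
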